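\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\spa}{T_\infty}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\defn}[1]{\textbf{\emph{#1}}}

\title{Hiding I/O Latency in Asymptotically Optimal Time\\ with Few Deviations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A task-parallel program that performs I/O should keep its processors busy while requests are outstanding. For a program with futures, work $T_1$ and latency-weighted span $\spa$, Singer, Agrawal and Lee obtain expected time $O(T_1/P+\spa\lg P)$ on $P$ workers. Their scheduler incurs $O((P\lg P+m)\spa)$ expected deviations from the serial order, where $m$ bounds the number of logically parallel touches of futures.

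We give a work-stealing scheduler with asymptotically optimal expected time $O(T_1/P+\spa)$ and $O(mD+PD\lg(2\spa/D))$ expected deviations, where $D\le\spa$ is the span with latencies ignored. The factor $\lg P$ disappears from both bounds, and the deviation bound grows logarithmically with latency instead of linearly. As in the earlier work, nodes have out-degree at most two, and completed I/Os are handed to the scheduler at no cost to the workers. We assume synchronous steps and charge for contention at every task container. We also show that the deviation bound is optimal among online schedulers whose time is, up to scheduling overhead, within a fixed factor below $2$ of $T_1/P+\spa$. This holds for large $P$, depth at least logarithmic in $P+m$, and span between a large multiple of the depth and an exponential in it.
\end{abstract}

\section{Introduction}

In a task-parallel program, the code says which operations may overlap, and a runtime system decides where they run. Randomized work stealing makes these decisions well. It executes a computation with \defn{work} $T_1$ and \defn{span} $\spa$ on $P$ workers in expected time $T_1/P+O(\spa)$ \citep{BL,ABP}.

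Programs that wait for a network, a disk or a user fall outside this guarantee. Once latencies are counted in the span, a greedy schedule still takes at most $T_1/P+\spa$ steps, but it needs a global view of the ready work. \citet{MA} gave a work-stealing scheduler with expected time $O(T_1/P+\spa U(1+\lg U))$, where $U$ bounds the number of requests that can be pending together. \citet{SAL} expressed I/O through futures and extended the proactive work stealing of \citet{SXL}. They obtained expected time $O(T_1/P+\spa\lg P)$. They also bounded the \defn{deviations}, which are the points where a worker departs from the serial order and which serve as a proxy for extra cache misses \citep{ABB,SBGH}. Their bound is $O((P\lg P+m)\spa)$, where $m$ is the largest number of logically parallel \texttt{get} operations. We know of no later improvement to either bound.

Two gaps remain. The time bound is a factor $\lg P$ from optimal in its span term. The deviation bound is proportional to the latency, so one slow request can make it exceed the number of nodes in the program.

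We address both with a scheduler called \defn{throttled work stealing} (TWS), analyzed in the synchronous model of Sections~\ref{sec:prelim} and~\ref{sec:system}. Let $D$ be the span with latencies ignored, and let $n\le T_1$ be the number of \texttt{get} operations on I/O futures. For any $\eps\in(0,1]$, TWS has expected running time
\[
(1+\eps)\Bigl(\frac{T_1}{P}+\spa\Bigr)+O\Bigl(D+\frac nP\Bigr),
\]
and its expected number of deviations is
\[
O\Bigl(mD+\frac{PD}{\eps}\lg\Bigl(1+\frac{\eps\spa}{D}\Bigr)\Bigr).
\]
It needs no advance knowledge of $T_1$, $\spa$, $D$, $m$ or $n$.

The intuition has three parts. First, a task resumed by an I/O is placed on a random \emph{stack}. Only later arrivals can delay it there, and each of them makes a fresh random choice. The delay along a whole path is therefore governed by the average load $n/P$, and we never need to bound the fullest container. Second, each deque may lose only one node per \emph{round}, and rounds grow longer over time. This rule obstructs the critical path in at most $D$ rounds, while a long latency spans few rounds. Third, a blocked \texttt{get} disturbs only the forks that enclose it, and a computation has at most $mD$ such forks. Each worker can thus keep a single deque.

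\paragraph{Summary of contributions:}
\begin{itemize}
\item We describe TWS, which adds one stack per worker and a schedule of rounds to classic work stealing (Section~\ref{sec:system}).
\item We prove the two bounds above, together with tail bounds (Theorem~\ref{thm:main}). Without throttling, TWS uses no global state and has expected time $T_1/P+\spa+O(D+n/P)$ with $O(mD+P\spa)$ expected deviations.
\item We prove that, for fixed $\eps\in(0,1)$, no online scheduler with this time guarantee has an asymptotically better deviation bound, over the parameter range of Theorem~\ref{thm:lower}. This holds even for centralized and randomized schedulers.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

This section fixes the program model, which follows \citet{SAL}, and the quantities that we measure. Throughout, $P\ge2$ and $\lg$ is the binary logarithm.

\paragraph{Parallel Control Constructs:}
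A computation is a finite tree of \defn{tasks}, each a chain of unit-time nodes. A node is either ordinary or of exactly one of the kinds below.
\begin{itemize}
\item A \defn{fork} is a \texttt{spawn} or a \texttt{fut-create}. It has an edge to the first node of a child task and an edge to the next node of its own task, called its \defn{continuation}.
\item A \defn{sync} node is followed in its task by a \defn{sync join}. The other parents of this join are the last nodes of the tasks spawned by this task since its previous sync. Every \texttt{spawn} has a later sync in its task.
\item A \defn{get} node is followed in its task by a \defn{future join}, whose one other parent is a put or an I/O put.
\item A task made by \texttt{fut-create} is an ordinary future or an I/O future. An ordinary future ends with a chain of \defn{put} nodes, each with an edge to at most one future join. An I/O future consists of a \defn{setup} node followed by an \defn{I/O put}.
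\end{itemize}
I/O puts are executed by the I/O subsystem. All other nodes are \defn{worker nodes}.

\paragraph{Execution DAG:}
These edges form a DAG with a single root and out-degree at most two. The edge from a setup node to its I/O put has an integer weight $\ell\ge1$, its \defn{latency}, and the I/O put executes $\ell$ steps after the setup. Our upper bounds remain valid if an adversary shortens this delay to any value in $\{1,\dots,\ell\}$. All other edges have weight one.

The work $T_1$ is the number of nodes. The span $\spa$ is one plus the largest weight of a path. The \defn{depth} $D\le\spa$ is the largest number of nodes on a path. Fewer than $2^D$ paths start at the root, so $T_1<2^D$. We let $n$ be the number of future joins that have an I/O put as a parent. As in \citet{SXL}, where it is called $m_k$, we let $m$ be the size of a largest set of gets with no directed path between any two. At least half of the nodes are worker nodes, so with exact latencies every schedule takes $\Omega(T_1/P+\spa)$ steps.

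\paragraph{Deviations:}
The \defn{serial order} lists the worker nodes depth first, placing each child task and its descendant tasks before the continuation of its fork. The serial predecessor of a task's first node is its fork. The serial predecessor of a continuation is the last worker node of the child task. For any other node, it is the previous node of the same task. A worker node $v$ other than the root is a \defn{deviation} unless the node that its worker most recently executed is the serial predecessor of $v$.

\paragraph{Enabling Tree:}
In an execution, a node $v$ is \defn{enabled} by the last of its parents to execute, which we denote by $e(v)$. Nodes executed in the same step are ordered arbitrarily. The edges from $e(v)$ to $v$ form the \defn{enabling tree} \citep{ABP}. The \defn{level} of $v$ is the number of nodes on its path from the root in this tree. It is at most $D$, and the runtime can compute it from the level of $e(v)$.

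\section{The Runtime System}\label{sec:system}

This section describes TWS. We first explain how nodes move between workers and then how steals are throttled.

\subsection*{Deques and Inboxes}

Each worker owns two \defn{containers}: a deque and a stack called its \defn{inbox}. A deque is either \defn{open} or \defn{closed} to thieves, and its owner may always use it. At the start of a step, a worker is \defn{busy} if it has an assigned node and is a \defn{thief} otherwise. Initially the root is assigned to one worker. Steps are synchronous and have three stages.
\begin{enumerate}
\item \emph{Steal.} Each thief makes a \defn{steal attempt} by picking one of the $2P$ containers uniformly at random. Each picked container serves one thief, and its other attempts fail. A nonempty inbox gives up its newest node. A nonempty open deque gives up its top node and becomes closed. Other containers give nothing. A node obtained here is assigned to the thief for the next step.
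\item \emph{Post.} Each node that is \defn{in transit} picks one of the $P$ inboxes uniformly at random. Each picked inbox accepts one node. The others remain in transit and pick again in the next step.
\item \emph{Execute.} The busy workers execute their assigned nodes, and the I/O puts that are due execute. A join enabled by an I/O put goes into transit. If a worker enables two nodes, it keeps one as its assigned node and pushes the other on the bottom of its deque. After a fork it keeps the first node of the child task, and after a put it keeps the next put. If it enables exactly one worker node, it keeps that node. If it enables no worker node, it pops the bottom of its deque, or becomes a thief if the deque is empty.
\end{enumerate}
All random picks are independent. Conflicts are settled by an adversary that sees the picks made so far. As in \citet{SAL}, handing over a resumed node is the job of the I/O subsystem and takes no worker time. Any delay from collisions between posts does count in our running time.

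We reserve the word \defn{steal} for an attempt that takes a node from a deque.

\subsection*{Throttling}

Time is divided into \defn{rounds}, and all deques open at the start of each round. Hence a round contains at most $P$ steals. The round lengths depend on a parameter $\eps\in[0,1]$. For $\eps=0$, every round is one step long, so nothing is throttled.

For $\eps>0$, rounds are grouped into \defn{epochs}. Each epoch has an estimate $\hat D$ of the depth, initially $\lceil\lg P\rceil$. With $R=\lceil2\hat D/\eps\rceil$, the epoch runs $R$ rounds of length $1$, then $R$ of length $2$, then $R$ of length $4$, and so on. When a node of level greater than $\hat D$ executes, the current round and epoch end with that step. The next epoch uses the estimate $2\hat D$ and starts again from length $1$.

The largest executed level rises by at most one per step, and the estimate doubles only when it is below $D$. This gives two facts.
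\begin{itemize}
\item[(F1)] Every node executed before the current step has level at most the current estimate.
\item[(F2)] If $D\ge\lceil\lg P\rceil$, every estimate is below $2D$, and the estimates of all epochs sum to less than $4D$.
\end{itemize}

Apart from the clock, the only global state is the estimate and the start time of the current epoch, which we treat as readable by all workers. If this state changes $j\ge1$ times, then $j\le2^{j-1}<D/\lg P$. Pausing the whole machine for $O(\lg P)$ steps to announce each change would therefore add only $O(D)$ time.

\section{Analysis}\label{sec:analysis}

In this section we follow one path through the execution and account for the steps in which it waits. We then count steals and relate them to deviations. The main theorem collects these bounds.

Write $T_P$ for the running time. It is finite with probability one. Indeed, if the computation is unfinished and no worker is busy, then some I/O is outstanding, some node is in transit, or some inbox is nonempty. I/Os complete, some post is accepted in every step that has one, and a nonempty inbox is eventually picked.

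\subsection*{The Critical Path}

We begin with the part of the structural lemma of \citet{ABP} that we need.

\begin{lemma}\label{lem:structure}
While a node $x$ is in a worker's deque, that worker's assigned node and all nodes below $x$ are descendants of $e(x)$ in the enabling tree.
\end{lemma}
\begin{proof}
When $x$ is pushed, nothing is below it, and the new assigned node is a child of $e(x)$. While $x$ remains in the deque, every node that the worker keeps or pushes is enabled by its assigned node, and every node that it pops was below $x$.
\end{proof}

Fix any directed path $\pi$ from the root. The \defn{watched node} $w$ of a step is the first node of $\pi$ that is unexecuted at the start of the step, if there is one. We classify the step by the state of $w$ at its start:
\begin{center}
\begin{tabular}{ll}
\defn{running} & $w$ is assigned to a worker;\\
\defn{pending} & $w$ is an I/O put;\\
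\defn{transit} & $w$ is in transit;\\
\defn{reachable} & $w$ is in an inbox or an open deque;\\
\defn{throttled} & $w$ is in a closed deque.
\end{tabular}
\end{center}
A reachable step is a \defn{hit} if some thief picks the container of $w$. A step is an \defn{obstruction} if it starts with $w$ in an inbox and some node in transit picks that inbox. It is also an obstruction if $w$ is in transit and another node picks the same inbox as $w$. Let $H_\pi$ and $B_\pi$ count the hits and the obstructions, and let $A_\pi$ count all steal attempts made in reachable steps.

The \defn{critical path} is the path in the enabling tree from the root to a node executed in the final step. Its watched node is always enabled, so every step has exactly one of the five types. At most $D$ steps are running, and at most $\spa$ steps are running or pending.

Let $\pi$ be the critical path. Call an attempt \defn{critical} if it takes from a deque a node $x$ with $e(x)\in\pi$, or takes from an inbox a node $x\in\pi$. In both cases, charge the attempt to $e(x)$, which lies on $\pi$. A worker node pushes at most one child. An I/O put pushes none and has at most one child that it enables on $\pi$. Hence \emph{each node of $\pi$ is charged at most once}.

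\begin{lemma}\label{lem:hits}
For the critical path $\pi$, both $H_\pi$ and the number of transit steps are at most $D+B_\pi$.
\end{lemma}
\begin{proof}
A transit step that is not an obstruction delivers $w$ to an inbox. This happens at most once for each node of $\pi$.

A hit on a deque steals its top node $x$, and $w$ is either $x$ or below $x$. By Lemma~\ref{lem:structure}, $e(x)$ is an ancestor of $w$ in the enabling tree, so this steal is critical. A hit on an inbox takes either $w$, which is a critical attempt, or a node above $w$. Since the inbox is a stack, a node above $w$ was accepted during an obstruction, and each obstruction supplies at most one such node. There are at most $D$ critical attempts, so $H_\pi\le D+B_\pi$.
\end{proof}

\begin{lemma}\label{lem:throttle}
For the critical path, at most $D$ rounds contain a throttled step, and at most $\eps T_P/2$ steps are throttled.
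\end{lemma}
\begin{proof}
The first step of a round is never throttled, which settles the case $\eps=0$. Let $\eps>0$, and let $t$ be a throttled step with $w$ in the deque of worker $p$. That deque was closed by the steal of a node $x$ at some step $t'<t$ of the same round.

Suppose that $p$ is busy in all of the steps $t',\dots,t$. By Lemma~\ref{lem:structure}, all nodes held by $p$ at the start of step $t'$ descend from $e(x)$ in the enabling tree. The same holds at step $t$, because $p$ has taken no node from elsewhere. Thus $e(x)\in\pi$, and the steal of $x$ is critical. Otherwise, consider the last of these steps in which $p$ is a thief. It precedes $t$, and in it $p$ obtains a node $r$ from which $w$ descends in the enabling tree. Both $r$ and $e(r)$ lie on $\pi$, so this attempt is critical.

Every round with a throttled step therefore contains a critical attempt, and there are at most $D$ such rounds. The node charged for an attempt was executed before it, and $\pi$ has at most one node of each level. By (F1), an epoch with estimate $\hat D$ has at most $\hat D$ such rounds.

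Let the last round of this epoch have scheduled length $2^i$. The epoch lasts at least $R(2^i-1)$ steps, and each of its rounds has at most $2^i-1$ throttled steps. The fraction of its steps that are throttled is therefore at most $\hat D/R\le\eps/2$. Summing over epochs completes the proof.
\end{proof}

\subsection*{Bounding the Random Delays}

The critical path depends on the random picks, so we bound $A_\pi$ and $B_\pi$ for all paths at once. We use a standard martingale estimate.

\begin{lemma}\label{lem:martingale}
Let $Y_1,Y_2,\dots$ be $\{0,1\}$-valued and adapted to a filtration $(\mathcal F_t)$, and let $p_t=\Pr[Y_t=1\mid\mathcal F_{t-1}]$. For $\lambda>0$, each of the following holds with probability at least $1-2^{-\lambda}$:
\[
\text{(a) }\ \sum_tY_t\le2\sum_tp_t+\lambda,
\qquad\qquad
\text{(b) }\ \sum_tp_t\le2\sum_tY_t+2\lambda.
\]
\end{lemma}
\begin{proof}
Given $\mathcal F_{t-1}$, the mean of $2^{Y_t}$ is $1+p_t\le2^{2p_t}$, and the mean of $2^{-Y_t}$ is $1-p_t/2\le2^{-p_t/2}$. Hence $2^{\sum_{i\le t}(Y_i-2p_i)}$ and $2^{\sum_{i\le t}(p_i/2-Y_i)}$ are nonnegative supermartingales that start at $1$. By the maximal inequality, each ever reaches $2^\lambda$ with probability at most $2^{-\lambda}$.
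\end{proof}

\begin{lemma}\label{lem:random}
Let $0<\delta<1$ and $\lambda=D+1+\lg(1/\delta)$. With probability at least $1-\delta$, the critical path $\pi$ satisfies
\begin{equation}\label{eq:good}
D+B_\pi\le2n/P+2\lambda
\qquad\text{and}\qquad
A_\pi\le12n+18P\lambda.
\end{equation}
\end{lemma}
\begin{proof}
First let $\pi$ be an arbitrary fixed path from the root. In step $t$, let $s_t$ be the number of distinct inboxes picked by nodes in transit other than $w$. Condition on the history before the post stage and on $s_t$. If $w$ is in transit, its pick is independent and uniform, so the step is an obstruction with probability $s_t/P$. If $w$ began the step in an inbox, the picked inboxes form a uniformly random set of size $s_t$, and the probability is again $s_t/P$. In all other cases it is zero.

At least $s_t$ nodes are accepted in step $t$, and at most $n$ are ever accepted. Hence $\sum_ts_t\le n$. By Lemma~\ref{lem:martingale}(a), $B_\pi\le2n/P+\lambda$ except with probability $2^{-\lambda}$.

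Next, condition on the history before a reachable step with $a\le P$ thieves. The step is a hit with probability
\[
1-\Bigl(1-\frac1{2P}\Bigr)^a\ge1-e^{-a/(2P)}\ge\frac a{3P}.
\]
By Lemma~\ref{lem:martingale}(b), $A_\pi\le6P(H_\pi+\lambda)$ except with probability $2^{-\lambda}$.

There are fewer than $2^D$ paths, so both inequalities hold for all of them except with probability $2^{D+1-\lambda}=\delta$. For the critical path, we also have $H_\pi\le D+B_\pi$ by Lemma~\ref{lem:hits}. Since $D\le\lambda$, this gives~\eqref{eq:good}.
\end{proof}

\subsection*{Counting Steals}

Define
\[
\Lambda_\eps=\frac D\eps\lg\Bigl(1+\frac{\eps\spa}D\Bigr)\quad\text{for }0<\eps\le1,
\qquad\qquad\Lambda_0=\spa.
\]
We have $D\le\Lambda_\eps\le\spa/\ln2$, because $\lg(1+\eps)\ge\eps$ and $\ln(1+x)\le x$. For fixed $\eps>0$, we have $\Lambda_\eps=\Theta(D\lg(2\spa/D))$.

\begin{lemma}\label{lem:steals}
If \eqref{eq:good} holds, the number of steals is $O(P\Lambda_\eps+n+P\lambda)$.
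\end{lemma}
\begin{proof}
If $D<\lceil\lg P\rceil$, there are fewer than $2^D<P$ nodes, so assume otherwise. Classify the steps by the critical path. Reachable steps contain at most $A_\pi$ steals. Running steps contain at most $PD$, and transit steps contain at most $P(D+B_\pi)$ by Lemma~\ref{lem:hits}. Throttled steps lie in at most $D$ rounds by Lemma~\ref{lem:throttle}, so they contain at most $PD$. By~\eqref{eq:good}, these counts total $O(n+P\lambda)$.

It remains to show that $O(\Lambda_\eps)$ rounds contain a pending step. This is immediate for $\eps=0$, so let $\eps>0$. The pending steps form at most $D$ intervals of total length at most $\spa$. At most $2D$ rounds contain an endpoint of one of these intervals. At most one round per epoch is cut short, which makes fewer than $4D$ rounds by (F2). Let $z$ count the other rounds with a pending step. Each has its full scheduled length and lies inside an interval, so their lengths sum to at most $\spa$.

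Let $M$ be the sum of $R$ over all epochs. Since $R\le3\hat D/\eps$, (F2) gives $M\le12D/\eps$. Each length $2^i$ is scheduled at most $M$ times. Writing $z=jM+r$ with $0\le r<M$, we get
\[
\spa\ge M(2^j-1)+r2^j=M\bigl(2^j(1+r/M)-1\bigr)\ge M(2^{z/M}-1),
\]
using $1+x\ge2^x$ on $[0,1]$. Thus $z\le M\lg(1+\spa/M)$. This expression increases with $M$, so $z\le12\Lambda_\eps$.
\end{proof}

\subsection*{From Steals to Deviations}

For a fork $s$, let $C(s)$ be the set of nodes in its child task and in all descendant tasks of that child. Every node of $C(s)$ is reachable from $s$. Call $s$ \defn{exposed} if $C(s)$ contains a get. The next lemma concerns only the DAG.

\begin{lemma}\label{lem:exposed}
There are at most $mD$ gets and at most $mD$ exposed forks.
\end{lemma}
\begin{proof}
Group the nodes by the number of nodes on a longest path from the root to them. There are $D$ groups, and no path connects two nodes of one group. Each group therefore has at most $m$ gets.

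Let $s_1,\dots,s_r$ be the exposed forks of one group. The sets $C(s_i)$ are disjoint, since otherwise one of these forks would lie in the set of another. Choose a get $u_i\in C(s_i)$ that is reachable from no other get of $C(s_i)$.

Suppose that a path leads from $u_j$ to $u_i$ with $j\ne i$. It must enter $C(s_i)$, either by the edge from $s_i$ or by an edge into a future join. In the first case, $s_i$ is reachable from $u_j$ and hence from $s_j$, which is impossible within a group. In the second case, the get before that join belongs to $C(s_i)$ and strictly precedes $u_i$, contrary to the choice of $u_i$. So no path connects two of $u_1,\dots,u_r$, and $r\le m$.
\end{proof}

The first part of the next proof adapts an argument of \citet[Lemma~7]{HL} for structured single-touch futures.

\begin{lemma}\label{lem:deviations}
An execution with $S$ steals has at most $2S+4mD$ deviations.
\end{lemma}
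\begin{proof}
Let $s$ be an unexposed fork, executed by worker $p$, with child task $F$ and a continuation $v$ that is never stolen. We claim that $p$ executes all worker nodes of $F$ before $v$. We also claim that $v$ is not a deviation unless $F$ is an ordinary future and one of its puts enables a join.

We use induction on the height of $F$ in the task tree. While $v$ is in the deque, no node below it can be stolen. Worker $p$ starts $F$ with $v$ at the bottom of its deque. Any fork of $F$ is unexposed, and its continuation is pushed below $v$. So $p$ eventually pops that continuation, which leaves $v$ at the bottom again. By induction, $p$ has executed the worker nodes of that fork's child task by then. Consequently every sync of $F$ enables its own join. Since $F$ has no get, $p$ reaches the last node of a spawned task, a setup node, or the start of a put chain, with $v$ at the bottom.

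The last node of a spawned task $F$ enables nothing, because its sync join depends on $v$. A setup node enables no worker node. A put chain is executed without interruption, and it leaves $p$ no other node unless it enables a join. Apart from that exception, $p$ pops $v$ directly after the last worker node of $F$. This proves the claims.

A node that is neither a continuation nor a join has its serial predecessor as its only parent, and the worker that enables it keeps it. So only continuations and joins can be deviations. By the claims and Lemma~\ref{lem:exposed}, at most $S+mD$ continuations of spawns are deviations. Each future join is enabled once, so the exception applies to at most $mD$ futures. At most $S+2mD$ continuations are therefore deviations in all. There are at most $mD$ future joins.

Finally, suppose that a sync join is a deviation. Then it was enabled by the last node $y$ of a spawned task rather than by its sync. The continuation of that spawn executed no later than the sync, and hence no later than its own serial predecessor $y$. That continuation is therefore a deviation. Distinct sync joins give distinct spawns, so at most $S+mD$ sync joins are deviations. The three counts sum to $2S+4mD$.
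\end{proof}

\begin{theorem}\label{thm:main}
Consider any computation of Section~\ref{sec:prelim}, executed by TWS with parameter $\eps\in[0,1]$ on $P$ workers in the model of Section~\ref{sec:system}. For every $\delta\in(0,1)$, the following hold together with probability at least $1-\delta$.
\begin{enumerate}
\item The running time is at most $(1+\eps)(T_1/P+\spa)+O(D+n/P+\lg(1/\delta))$.
\item The number of steal attempts is at most $\eps T_1+O(P\spa+n+P\lg(1/\delta))$.
\item The number of deviations is $O(mD+P\Lambda_\eps+P\lg(1/\delta))$.
\end{enumerate}
The hidden constants are absolute, and the bounds hold in expectation without the terms in $\delta$. In particular, for fixed $\eps>0$, the expected time is $O(T_1/P+\spa)$ and the expected number of deviations is $O(mD+PD\lg(2\spa/D))$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:random}, we may assume~\eqref{eq:good}. In every step, each worker either executes a node or makes an attempt. Hence at most $(T_1+A_\pi)/P$ steps are reachable. Adding the other four types by Lemmas~\ref{lem:hits} and~\ref{lem:throttle} gives
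\[
T_P\le\frac{T_1+A_\pi}P+\spa+(D+B_\pi)+\frac\eps2T_P .
\]
Since $1/(1-\eps/2)\le1+\eps$, we obtain
\[
T_P\le(1+\eps)\Bigl(\frac{T_1}P+\spa+\frac{14n}P+20\lambda\Bigr),
\]
which is the first bound. The number of attempts is at most $A_\pi+P(\spa+D+B_\pi+\eps T_P/2)$, which gives the second. The third follows from Lemmas~\ref{lem:steals} and~\ref{lem:deviations}, because $n\le mD$ by Lemma~\ref{lem:exposed}. Integrating the tail bounds gives the expectations.
\end{proof}

The theorem is also new for futures without I/O. With $\eps=0$, it gives expected time $T_1/P+O(\spa)$ and $O((P+m)\spa)$ expected deviations. This removes the factor $\lg P$ from both bounds of \citet{SXL} for general futures.

\section{A Matching Lower Bound}\label{sec:lower}

This section asks whether a better scheduler could avoid either term of the deviation bound. All latencies here are exact.

An \defn{online scheduler} assigns enabled worker nodes to workers in each step and may leave workers idle. It may be centralized and randomized, and its decisions are free. It sees the executed nodes, their outgoing edges, and which nodes are enabled. It learns the kind of a node only when that node executes. For $\eta\in(0,1]$ and $c\ge1$, call the scheduler \defn{$(\eta,c)$-efficient} if its expected time on every computation is at most
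\begin{equation}\label{eq:efficient}
(2-\eta)(T_1/P+\spa)+c\,(D+n/P).
\end{equation}
For $\eps<1$, TWS is $(1-\eps,c)$-efficient with an absolute constant $c$.

\subsection*{A Computation That Hides Its Parallelism}

We first build a fork-join computation that cannot be finished quickly with few deviations. A \defn{comb} with $r$ teeth consists of tasks $F_r,\dots,F_1$ and a \defn{head} $F_0$, and it starts at $F_r$. For $i\ge1$, task $F_i$ has four nodes: a spawn of $F_{i-1}$, a \defn{tooth}, a sync and a sync join. One tooth is \defn{live} and is a spawn. The other teeth are ordinary nodes.

Fix positive integers $g$, $h$ and $q$. Let $G_h$ be a \defn{leaf}, which is a task of $g$ ordinary nodes. For $0\le j<h$, let $G_j$ be a comb with $g_j=\lceil g/2^j\rceil$ teeth. Its head is a copy of $G_{j+1}$, and its live tooth spawns another copy. The live positions of all combs are uniform and independent.

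The \defn{forest} $W_h$ runs $q$ copies of $G_0$ under a balanced binary tree of tasks, each of which spawns twice and syncs. A copy of $G_0$ has $g2^h$ nodes in leaves and at most $4gh+4\cdot2^h$ other nodes. Hence $W_h$ has work at most $9qg2^h$. Its depth is at most $g+4\sum_jg_j+4\lceil\lg q\rceil=O(g+h+\lg q)$.

\begin{lemma}\label{lem:forest}
Let $W_h$ be part of a computation whose remainder is independent of the live positions in $W_h$. If an online scheduler finishes $W_h$ by step $g2^{h-1}$ with probability $\rho$, then the expected number of deviations in $W_h$ is at least $\rho qg/2$.
\end{lemma}
\begin{proof}
Call a tooth \defn{early} if the head of its comb is unfinished at the start of the step that executes the tooth. The serial predecessor of a tooth is the last node of the head or depends on that node. Hence every early tooth is a deviation. Let $Z_K$ count the early teeth of a comb $K$ with $r$ teeth. We first show that
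\begin{equation}\label{eq:probe}
\Pr[\text{the live tooth of $K$ is early}]\le2\,\E[Z_K]/r.
\end{equation}
Fix the scheduler's random bits and all random choices in the computation except the live position of $K$. Run the scheduler on the variant in which every tooth of $K$ is ordinary. Let $x_1,\dots,x_z$ be the early teeth of $K$ in order of execution, with ties broken arbitrarily. If a tooth $x$ is made live, the scheduler makes the same decisions up to and including the step that executes $x$. So if $x=x_i$, the live tooth is early and $Z_K\ge i$. For any other $x$, it is not early and $Z_K=z$. The conditional probability in~\eqref{eq:probe} is therefore $z/r$, and the conditional mean of $Z_K$ is at least
\[
\frac{z(z+1)/2+(r-z)z}{r}\ge\frac z2 .
\]
Averaging proves~\eqref{eq:probe}.

Call a leaf \defn{covered} if it lies in $C(x)$ for some early live tooth $x$. Take two uncovered leaves in one copy of $G_0$. Some comb has one of them in its head and the other under its live tooth. That tooth is not early, so the first leaf finishes before the second starts. Each copy thus executes at most one node of an uncovered leaf per step. If $W_h$ finishes by step $g2^{h-1}$, the covered leaves must contain at least $qg2^{h-1}$ nodes.

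The live tooth of a copy of $G_j$ can cover $g2^{h-j-1}\le g_j2^{h-1}$ leaf nodes. Taking expectations and applying~\eqref{eq:probe} with $r=g_j$ gives
\[
\rho\,qg2^{h-1}\le2^h\sum_K\E[Z_K].\qedhere
\]
\end{proof}

\subsection*{Forcing Deviations at Every Time Scale}

We now release forests at geometrically spaced times. The scheduler must hurry through each of them, because a long I/O might be waiting behind it.

\begin{theorem}\label{thm:lower}
For every $\eta\in(0,1]$ and $c\ge1$, there is a constant $C_0$ with the following property. Let $P,\mu,g,T$ be positive integers with
\[
P\ge C_0,\qquad g\ge\lg(P+\mu),\qquad C_0\,g\le T\le2^g.
\]
For every $(\eta,c)$-efficient online scheduler on $P$ workers, some computation with $D=O(g)$, $\spa=O(T)$ and $m\le\mu$ causes
\[
\Omega\bigl(\mu g+Pg\lg(T/g)\bigr)
\]
expected deviations. The hidden constants depend only on $\eta$ and $c$.
\end{theorem}
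\begin{proof}
It suffices to obtain each term separately.

\emph{The term $Pg\lg(T/g)$.} We will choose a small $\gamma\in(0,1)$ and a large integer $b$, depending only on $\eta$ and $c$, and take $C_0\ge\max\{2^b,1/\gamma\}$. Set
\[
q=\lfloor\gamma P\rfloor,\qquad J=\lfloor\lg(T/g)/b\rfloor,\qquad L_i=g2^{bi-1}.
\]
Then $q\ge1$, $J\ge1$ and $bJ\le g$.

The root task of the random computation $\mathcal I$ runs iterations $i=1,\dots,J$ and then syncs. In iteration $i$, it spawns a task $V_i$, creates an I/O future of latency $L_i$, and gets that future. Task $V_i$ spawns an independent forest $W_{bi}$ and syncs. This computation has depth $O(g)$, span $O(T)$ and $m=1$.

Let $\mathcal I_i$ differ from $\mathcal I$ in two ways. The loop stops after iteration $i$. Also, after its sync, $V_i$ creates and gets an additional I/O future of latency $L_i$. Let $E_i$ be the event that $W_{bi}$ finishes by step $L_i$. In both computations, the root cannot pass its $i$th get by that step, and $V_i$ cannot execute its sync join until $W_{bi}$ has finished. The scheduler therefore cannot tell them apart before $E_i$ is decided. Hence $E_i$ has the same probability in $\mathcal I$ and in $\mathcal I_i$.

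Consider $\mathcal I_i$. Its depth and its value of $n$ are $O(g)$. No path contains both edges of latency $L_i$, so
\[
\spa\le\sum_{j\le i}L_j+O(g),
\qquad
T_1\le18q\sum_{j\le i}L_j+O(g).
\]
Both $g$ and $\sum_{j<i}L_j$ are at most $2^{1-b}L_i$. By~\eqref{eq:efficient}, the expected time on $\mathcal I_i$ is at most
\[
\bigl(2-\eta+O(\gamma+c2^{-b})\bigr)L_i,
\]
with an absolute hidden constant. Choose $\gamma$ and $b$ so that this is at most $(2-\eta/2)L_i$. If $E_i$ fails, the additional I/O starts after step $L_i$, and the time exceeds $2L_i$. Markov's inequality gives $\Pr[E_i]\ge\eta/4$.

Now apply Lemma~\ref{lem:forest} to each of the $J$ disjoint forests in $\mathcal I$. The expected number of deviations is at least $J\eta qg/8=\Omega(Pg\lg(T/g))$. Some fixed choice of the live positions attains this expectation.

\emph{The term $\mu g$.} Run $\mu$ tasks under a balanced binary tree of spawns. Each task creates an I/O future of latency $\ell$ and immediately gets it, $g$ times in succession. Here $T_1=O(\mu g)$, $D=O(g)$, $\spa=O(g\ell)$ and $m=\mu$. By~\eqref{eq:efficient}, $\E[T_P]\le a(\mu g/P+g\ell)$ for a constant $a$ that depends only on $c$. Take $\ell=\lceil4a\rceil$ and $C_0\ge\ell$, so that the span is $O(T)$. If $\mu<4aP$, the first construction already gives $\Omega(\mu g)$. So assume $\mu\ge4aP$.

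The setup, get and future join of each I/O are consecutive in the serial order. If neither the get nor the join is a deviation, one worker executes these three nodes with no other node in between. This occupies it for at least $\ell$ steps, and these intervals are disjoint for each worker. An execution with $Z$ deviations therefore satisfies $\ell(\mu g-Z)\le PT_P$. Hence
\[
\E[Z]\ge\mu g-a\mu g/\ell-aPg\ge\mu g/2.\qedhere
\]
\end{proof}

For fixed $\eps\in(0,1)$, Theorem~\ref{thm:main} shows that TWS incurs $O(\mu g+Pg\lg(T/g))$ expected deviations on every computation with these parameters. The two bounds thus agree up to a constant factor throughout this range.

\section{Related Work}

\paragraph{Hiding latency:}
The weighted DAG model is due to \citet{MA}. The closest work to this paper is that of \citet{SAL}, from which we take I/O futures and their execution model. Their analysis builds on \citet{SXL} and bounds the largest number of deques held by one worker, which is the source of the factor $\lg P$. Later work, such as \citet{MSG}, combines futures with priorities, which we do not consider.

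\paragraph{Deviations:}
\citet{ABB} bounded extra cache misses in terms of deviations. \citet{SBGH} showed that classic work stealing has $\Theta(P\spa+k\spa)$ deviations in the worst case for programs with $k$ touches in total. \citet{HL} obtained $O(P\spa^2)$ for structured single-touch futures, a bound that is incomparable with ours. \citet{WK} proved tradeoffs between load balance and communication for scheduling divide-and-conquer trees. Lemma~\ref{lem:forest} is in the same spirit, and Theorem~\ref{thm:lower} uses latency to impose that cost repeatedly without increasing the order of the depth.

\paragraph{Scheduling techniques:}
Sending work to random processors goes back at least to \citet{KZ}, and \citet{Ranade} analyzed it with delay sequences. Proactive work stealing places suspended deques at random, and per-worker mailboxes appear in \citet{ABB}. Our union bound over paths follows the delay-sequence approach of \citet{BL}, in a form close to that of \citet{GNS}. Limiting the rate at which parallelism is released is the idea behind heartbeat scheduling \citep{Heartbeat}, which uses a fixed period to amortize thread creation. TWS limits steals, and it adapts the period to the elapsed time and the observed depth.

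\section{Conclusion}

In the synchronous model studied here, work stealing can hide I/O latency in asymptotically optimal expected time with one deque and one stack per worker. Throttling makes the deviation bound logarithmic in the latency, at the price of a factor $1+\eps$ in the time bound. Over the range of Theorem~\ref{thm:lower}, this logarithm is necessary for online schedulers whose factor is bounded below $2$. We do not know the best deviation bound when a larger factor is allowed. We have also not analyzed the space used by TWS or measured an implementation.

\end{document}
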